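\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Faster Deterministic Basic Procedure for the Projection and Rescaling Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a deterministic basic procedure for the projection and rescaling algorithm that, for an $m$-dimensional subspace of $\R^n$, takes $nm^{5/4+o(1)}+m^4$ operations up to logarithmic factors. This improves the bound $O(n^2m^3)$ of [arXiv:1807.05982]. For $n\gg m^{5/2}$ it is also less than the $nm^{3/2}$ operations that an interior point method with $\sqrt m$ iterations spends on matrix-vector products alone.
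\end{abstract}

\section{Introduction}

The projection and rescaling algorithm of Pe\~na and Soheili \cite{PS}, which builds on work of Chubanov \cite{Chu}, addresses the problem
\begin{equation}\label{eq.feas}
\text{Find } x\in L\cap\R^n_{++},
\end{equation}
where $L\subseteq\R^n$ is a subspace of dimension $m\geq1$. The subspace is given by a matrix $Q\in\R^{n\times m}$ with orthonormal columns, so $P=QQ^T$ projects onto $L$. The algorithm alternates between two steps:
\begin{enumerate}
\item \textit{Basic Procedure}: Find $x$ in the simplex $\Delta_{n-1}=\{x\geq0:\|x\|_1=1\}$ such that $Px>0$ or $\|(Px)^+\|_2\leq\frac1{3\sqrt n}\|x\|_\infty$.
\item \textit{Rescaling}: In the second case, stretch $L$ along the coordinate in which $x$ is largest.
\end{enumerate}
The von Neumann and perceptron schemes of \cite{PS} perform the first step in $O(n^4m)$ operations. Gutman \cite{Gut} lowered this to $O(n^2m^3)$ by keeping the support of the iterates to at most $m+1$ entries.

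We give a deterministic procedure that, for any $\epsilon\in(0,1)$, finds $x\in\Delta_{n-1}$ with at most $m+1$ nonzero entries such that $Px>0$ or $\|Px\|_2\leq\epsilon\|x\|_\infty$. It takes
\begin{equation}\label{eq.main}
\tO\big(nm^{5/4}+nm^{\omega-1}+m^4\big)
\end{equation}
operations (Theorem \ref{thm.main}). Here $\tO$ hides powers of $\log(2n/\epsilon)$, and $\omega\in(2,3]$ is any number such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. Every $\omega>9/4$ is now admissible \cite{OAI,ABZ}, which gives the bound in the abstract. The exponent $5/4$ does not depend on that recent result if we accept $m^6$ in place of $m^4$; see Section 4.

Other algorithms must be taken into account in assessing \eqref{eq.main}. Among basic procedures, the smooth perceptron of \cite{PS} takes $O(n^{5/2}m)$ operations, and a mirror-prox scheme with a different stopping rule takes $O(n^3)$ \cite{ZR}. General methods for linear inequalities can be faster. Up to logarithmic factors, the rescaling algorithm of Dadush, V\'egh and Zambelli \cite{DVZ} takes $nm^3$ operations, Vaidya's cutting plane method \cite{Vai} takes $nm^2+m^{\omega+1}$, and van den Brand's interior point method \cite{vdB} takes about $n^\omega$. For $m\ll n$, the best deterministic bound we know of comes from the method of Lee and Sidford \cite{LS} with exactly computed leverage scores. It has $\tO(\sqrt m)$ iterations and costs $\tO(nm^{\omega-1/2})$. Rectangular matrix multiplication improves this bound, but cannot bring it below $nm^{3/2}$, because every iteration reads all of $Q$. Thus \eqref{eq.main} improves on all of these bounds by a power of $m$ whenever $n\geq m^{5/2+c}$ for a fixed $c>0$.

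Our improvement concerns deterministic algorithms, as do the results of \cite{PS,Gut}. Randomized interior point methods attain $\tO(nm+m^{5/2})$ \cite{BLSS,BLL}, and we do not match that bound. They avoid reading $Q$ by using random sketches to locate the constraints that a dense step affects most.

We avoid dense steps instead. The procedure has polylogarithmically many rounds. Within a round it moves only along $\tO(m)$ fixed directions, whose images under $Q$ are computed in advance. A move therefore costs $O(n)$ operations or less to apply to the constraints. The next move is selected from a quadratic upper bound on a barrier function, which is stored as a small matrix. At the end of a round, the barrier's multipliers supply new directions, and a reduction step selects $\tO(m)$ of them.

Several ingredients come from earlier work. Jiang, Kyng and Z\"ocklein \cite{JKZ} solve linear programs in a few long steps, each computed by a randomized coordinate method that exploits an $\ell_1$ bound on the step. Our rounds have the same outline. The metric is changed by multi-rank updates, as in \cite{DVZ,HR}, and the barrier weights are modeled on Lewis weights \cite{CP,LS}. Updating a constraint only after it has changed noticeably goes back to Karmarkar \cite{Kar}. Coordinate steps of fixed length appear in the randomized method of Grigoriadis and Khachiyan \cite{GK}. We pay for their second order error with a deterministic counterpart of a martingale's compensator.

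Section 2 develops the reduction step. Section 3 presents the coordinate scheme and then the basic procedure. Section 4 discusses consequences and open questions.

\section{Spectral Representation Reduction}

We count arithmetic operations, comparisons and square roots on real numbers. Fix $\epsilon\in(0,1)$ and put
\[
p=\max\{p_0,\lceil\log_2(n/\epsilon)\rceil\},\qquad \beta=m/n,\qquad \nu=p^{-8},
\]
where $p_0$ is a sufficiently large absolute constant. Numerical inequalities that hold for all large $p$ are used without comment. The notation $\tO$ hides fixed powers of $p$, which we make no attempt to optimize. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for a unit vector and $\one$ for the vector of ones. A matrix product whose three dimensions are $\tO(n),\tO(m),\tO(m)$, in any order, costs $\tO(nm^{\omega-1})$ operations when split into square blocks.

The Carath\'eodory reduction in \cite{Gut} thins out a nonnegative combination of vectors and preserves its sum. We need to preserve the second moment as well, and the surviving weights must not be small. In return we can tolerate some error. The following is a form of spectral sparsification; compare \cite{BSS,LWZ}. Its proof combines halving by groups, as in \cite{MJF}, with matrix pessimistic estimators \cite{WX}.

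\begin{theorem}\label{thm.srr}
Let $G\succ0$, $a_1,\dots,a_n\in\R^m$ and $\mu\in\R^n_+$ satisfy $\sum_i\mu_ia_ia_i^T\preceq G$ and $\|\mu\|_1=\tO(m)$. Let $\mathcal T\subset\R^m$ be a set of $\tO(n)$ vectors that includes every $a_i$, and suppose $b^TG^{-1}b\leq36$ for all $b\in\mathcal T$. In $\tO(nm^{\omega-1}+m^{\omega+1})$ operations we can deterministically find $\mu'\in\R^n_+$ with at most $\|\mu\|_1/\nu$ nonzero entries, each at least $\nu$, such that
\begin{gather}
-p^{-2}G\preceq\sum_i(\mu_i'-\mu_i)a_ia_i^T\preceq p^{-2}G,\label{eq.second}\\
\Big|b^TG^{-1}\sum_i(\mu_i'-\mu_i)a_i\Big|\leq p^{-2}\quad\text{for all }b\in\mathcal T.\label{eq.first}
\end{gather}
\end{theorem}

\begin{proof}
After a change of coordinates by a Cholesky factor, we may assume $G=I$. For $\lambda\in\R^n$ let $Y(\lambda)$ be the block diagonal matrix with one block $\sum_i\lambda_ia_ia_i^T$ and, for each $b\in\mathcal T$, a scalar block $\sum_i\lambda_ib^Ta_i$. Together, \eqref{eq.second} and \eqref{eq.first} say that $\|Y(\mu'-\mu)\|\leq p^{-2}$.

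Leave the entries $\mu_i\geq\nu$ unchanged. Pack the other positive entries greedily into $k\leq\|\mu\|_1/\nu$ groups, each of total weight in $[\nu,2\nu]$. The entries left over have total weight less than $\nu$. Set them to zero, which changes $Y$ by at most $36\nu$.

A \emph{pass} splits the surviving indices of each group into two halves whose sizes differ by at most one. It discards one half and scales the weights in the other so as to restore the weight of the group. Groups with one survivor are left alone. After $p$ passes every group has one survivor, so the weights have the required support and lower bound. We show how to carry out each pass so that $Y$ changes by $O(p^{-7/2})$. The accumulated error then stays below $36\nu+O(p^{-5/2})\leq p^{-2}$. In particular, we may assume inductively that the current weights $\lambda$ satisfy $\sum_i\lambda_ia_ia_i^T\preceq2I$.

Suppose first that group $g$ keeps each half with probability proportional to its weight. Let $\lambda^g$ be its new weight vector, extended by zeros, and let $Y_g=Y(\lambda^g)$. Then $\E\lambda^g_i=\lambda_i$ for $i\in g$, and $\|Y_g\|\leq72\nu$. Put $G_g=\sum_{i\in g}\lambda_ia_ia_i^T$. The first block of $\E Y_g^2$ is at most $72\nu G_g$. By Cauchy--Schwarz, the block of $b$ is at most $2\nu\,b^TG_gb$. Consequently the mean zero matrices $X_g=(Y_g-\E Y_g)\oplus(\E Y_g-Y_g)$ satisfy
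\[
\|X_g\|\leq144\nu,\qquad \sum_g\E X_g^2\preceq144\nu I.
\]
Their order is $d=2(m+|\mathcal T|)$, so $\ln d=O(p)$.

We use the following consequence of Lieb's theorem \cite[Corollary 3.3]{Tro}: if $S$ is a fixed symmetric matrix and $X$ a random one, then $\E\tr\exp(S+X)\leq\tr\exp(S+\log\E e^X)$. Let $\theta=p^{9/2}$. Since $\|\theta X_g\|\leq1$, we have $\log\E e^{\theta X_g}\preceq\E e^{\theta X_g}-I\preceq\theta^2\E X_g^2$. Define
\[
S_g=\sum_{l\leq g}\big(\theta X_l-\theta^2\E X_l^2\big).
\]
Whatever was chosen in the earlier groups, one of the two choices in group $g$ therefore gives $\tr e^{S_g}\leq\tr e^{S_{g-1}}$. We evaluate both traces to additive accuracy $1/k$ and take the smaller. Then $\tr e^{S_g}\leq d+2$ for every $g$. The spectrum of $\sum_{l\leq g}X_l$ is symmetric about zero, so
\[
\theta\Big\|\sum_{l\leq g}X_l\Big\|\leq\ln(d+2)+144\theta^2\nu=O(p).
\]
For $g=k$ this is the claimed bound on the change in $Y$. It also shows that each matrix we exponentiate has norm $O(p)$. Hence $O(p)$ terms of the Taylor series give the required accuracy.

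It remains to count the operations in a pass. The second moments of the $2k$ halves cost $O(nm^{\omega-1}+km^\omega)$. The inner products of their weighted sums with the vectors in $\mathcal T$ form one matrix product, of cost $\tO(nm^{\omega-1})$. By the block structure, each of the $k=\tO(m)$ choices then costs $\tO(m^\omega+n)$. Summing over the $p$ passes gives the stated bound.
\end{proof}

We call the procedure in this proof \emph{Spectral Representation Reduction} and write $\mu'=\mathrm{SRR}(G,(a_i),\mu,\mathcal T)$.

\section{Limited Support Basic Procedure}

Each round of the basic procedure makes one call to SRR and one call to a coordinate scheme. We describe the coordinate scheme first.

\subsection{Compensated Coordinate Scheme}

The input is a matrix $M\in\R^{n\times N}$, with $m\leq N=\tO(m)$, and weights $w\in\R^n$ such that
\begin{equation}\label{eq.input}
\sum_jM_{ij}^2\leq1\ \ \forall i,\qquad \beta\sum_iM_{ij}^2\leq1\ \ \forall j,\qquad w\geq\beta\one,\qquad \|w\|_1\leq102m.
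\end{equation}
For $t>0$ let
\[
\varphi(t)=\frac{t^{-2p}}{2p}-\ln t,\qquad \chi(t)=-t\varphi'(t)=1+t^{-2p}.
\]
The scheme looks for an approximate stationary point of $\sum_iw_i\varphi(r_i)$, where $r=\one+Mu$. Besides $u\in\R^N$, it keeps a \emph{compensator} $v\in\R^N_+$ and an \emph{anchor} $\bar t_i$ for each row. These determine
\begin{equation}\label{eq.xi}
t_i=1+\sum_j\big(M_{ij}u_j+M_{ij}^2v_j\big),\qquad
\delta_i=\frac{t_i}{\bar t_i}-1,\qquad
\xi_i=\frac{4w_i\chi(\bar t_i)(1-8p\delta_i)}{\bar t_i}.
\end{equation}
The vectors in \eqref{eq.xi} are not stored. We store an estimate $\hat t_i$ of $t_i$ in which some terms of the sum may be out of date. To \emph{refresh} the pair $(i,j)$ is to bring the $j$-th term of $\hat t_i$ up to date, which takes $O(1)$ operations. The parameters are
\[
U=p^9m,\qquad K=\lceil\sqrt m\rceil,\qquad \theta_1=\frac1{p^2\sqrt K},\qquad \theta_2=\frac1{p^4U},\qquad h=p^{11}m^{3/4}.
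\]
Finally, let $k_{ij}$ be the least of the numbers $1,2,4,\dots$ that is at least $1/(p^2h\theta_2|M_{ij}|)$. Pairs with $M_{ij}=0$ never need a refresh.

\begin{algorithm}[H]
\caption{Compensated Coordinate Scheme (CCS)}
\begin{algorithmic}[1]
\STATE $u=v=0$, $\bar t=\hat t=\one$
\WHILE{there is a column $j$ with $|(M^T\xi)_j|>p^{-7}$}
\STATE If column $j$ has been used fewer than $K$ times, set $\theta=\theta_1$ (a \emph{long step}). Otherwise set $\theta=\theta_2$ (a \emph{short step}).
\STATE $u_j=u_j+\theta\sign((M^T\xi)_j)$, \quad $v_j=v_j+64p\theta^2$
\STATE After a long step, refresh $(i,j)$ for all $i$. After the $l$-th short step in column $j$, refresh $(i,j)$ for all $i$ such that $k_{ij}$ divides $l$.
\STATE For each refreshed row $i$ with $|\hat t_i/\bar t_i-1|>\frac1{32p}$, compute $t_i$ and set $\bar t_i=t_i$ (a \emph{reset}).
\ENDWHILE
\STATE Output $u$ and $\xi$.
\end{algorithmic}
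\end{algorithm}

\begin{proposition}\label{prop.ccs}
Under \eqref{eq.input}, CCS has the following properties.
\begin{enumerate}
\item It halts after $\tO(m^{5/4})$ long steps, $\tO(m^2)$ short steps and $\tO(n)$ resets.
\item With $r=\one+Mu$, its output satisfies
\[
r_i\geq\tfrac13,\qquad \xi_ir_i\geq w_i(1+r_i^{-2p}),\qquad \sum_i\xi_ir_i=O(p^2m),\qquad \|M^T\xi\|_\infty\leq p^{-7}.
\]
\item It can be implemented in $\tO(nm^{5/4}+nm^{\omega-1}+m^4)$ operations.
\end{enumerate}
\end{proposition}

\begin{proof}
1. For $a>0$ and $|\delta|\leq\frac1{16p}$, the second derivative of $\delta\mapsto\varphi(a(1+\delta))$ is at most $(2p+1)(1-\frac1{16p})^{-2p-2}\chi(a)\leq4p\chi(a)$. Hence
\[
\varphi(a(1+\delta))\leq\varphi(a)+\chi(a)(2p\delta^2-\delta).
\]
We use the potential obtained by doubling the quadratic term,
\[
\Psi=4\sum_iw_i\big[\varphi(\bar t_i)+\chi(\bar t_i)(4p\delta_i^2-\delta_i)\big].
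\]
Note that $\xi_i=-\partial\Psi/\partial t_i$. As long as all $|\delta_i|\leq\frac1{16p}$, we have $\Psi\geq4\sum_iw_i\varphi(t_i)$, and a reset of row $i$ lowers $\Psi$ by at least $8p\beta\delta_i^2$.

Let $\ell$ be the sum of the step lengths so far and $R$ the number of resets. We prove by induction that at the start of every iteration
\begin{equation}\label{eq.inv}
\ell\leq U,\qquad \bar t_i\geq\tfrac12,\qquad |\hat t_i/\bar t_i-1|\leq\tfrac1{32p},\qquad |\hat t_i-t_i|\leq4p^{-2}.
\end{equation}
This holds initially. Assume it, and consider a step in column $j$. The step changes $t_i$ by
\[
\Delta_i=\theta\sign((M^T\xi)_j)M_{ij}+64p\theta^2M_{ij}^2,\qquad |\Delta_i|\leq2\theta|M_{ij}|\leq2p^{-2}.
\]
Thus $|\delta_i|\leq\frac1{32p}+12p^{-2}\leq\frac1{16p}$ both before and after the step. In particular $\xi_i\geq2w_i\chi(\bar t_i)/\bar t_i$, so the coefficient $16pw_i\chi(\bar t_i)/\bar t_i^{\,2}$ of $t_i^2$ in $\Psi$ is at most $16p\xi_i$. With $\xi$ evaluated before the step, the change in $\Psi$ is at most
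\[
\sum_i\xi_i\big(-\Delta_i+16p\Delta_i^2\big)
\leq\sum_i\xi_i\big(-\Delta_i+64p\theta^2M_{ij}^2\big)
=-\theta|(M^T\xi)_j|\leq-p^{-7}\theta.
\]
The compensator has cancelled the second order term. It also stays small. After the step $\ell\leq U+1$, so every entry of $v$ is at most $64p(K\theta_1^2+2U\theta_2)\leq p^{-2}$. By the first condition in \eqref{eq.input},
\begin{equation}\label{eq.comp}
0\leq t_i-r_i\leq p^{-2},\qquad t_i\leq U+3.
\end{equation}

Next consider the estimates. A column that has had a short step has already had $K$ long steps, so there are at most $U/(K\theta_1)\leq h$ such columns. Only their terms can be out of date after line 5. The error in the term $(i,j)$ is at most $(k_{ij}-1)\cdot2\theta_2|M_{ij}|\leq4/(p^2h)$. This restores the last inequality in \eqref{eq.inv}. It follows that a row reset in line 6 has $|\delta_i|\geq\frac1{32p}-8p^{-2}\geq\frac1{64p}$, so its reset lowers $\Psi$ by at least $\beta/(512p)$.

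Initially $\Psi=2\|w\|_1/p$. Moreover $\ln(U+3)\leq p-1$, because $m\leq2^p$. Comparing the total decrease of $\Psi$ with the lower bound $4\sum_iw_i\varphi(t_i)$ gives, at the end of the iteration,
\begin{equation}\label{eq.budget}
p^{-7}\ell+\frac{\beta R}{512p}+\frac2p\sum_iw_it_i^{-2p}
\leq\|w\|_1\Big(\frac2p+4\ln(U+3)\Big)\leq408pm.
\end{equation}
Hence $\ell\leq408p^8m\leq U$. Also $t_i^{-2p}\leq204p^2n\leq4^p$, so $t_i\geq\frac12$. A new anchor is therefore at least $\frac12$ and satisfies $|\hat t_i/\bar t_i-1|\leq8p^{-2}$. This completes the induction.

There are at most $U/\theta_1=\tO(m^{5/4})$ long steps and at most $U/\theta_2=\tO(m^2)$ short steps. By \eqref{eq.budget}, $R=O(p^2n)$.

\medskip
2. By \eqref{eq.comp} we have $r_i\geq\frac13$ and $|r_i/\bar t_i-1|\leq\frac1{8p}$. Thus $\chi(\bar t_i)\geq\frac34\chi(r_i)$, and
\[
\xi_ir_i=4w_i\chi(\bar t_i)(1-8p\delta_i)\frac{r_i}{\bar t_i}
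\geq4\cdot\tfrac34\cdot\tfrac12\cdot\tfrac78\,w_i\chi(r_i)\geq w_i\chi(r_i).
\]
Similarly $\chi(\bar t_i)\leq\frac43\chi(t_i)$, so $\xi_ir_i\leq9w_i\chi(t_i)$. By \eqref{eq.budget} these terms sum to $O(p^2m)$. The last claim is the stopping rule.

\medskip
3. In each column we sort the rows into buckets according to $k_{ij}$, omitting those with $k_{ij}>U/\theta_2$. There are $O(p)$ buckets per column, and forming them costs $\tO(nm)$. The long steps cause $\tO(nm^{5/4})$ refreshes. Let $\ell_j$ be the total length of the short steps in column $j$. They refresh $(i,j)$ at most $\ell_j/(\theta_2k_{ij})\leq p^2h\ell_j|M_{ij}|$ times. The second condition in \eqref{eq.input} and Cauchy--Schwarz give $\sum_i|M_{ij}|\leq n/\sqrt m$. The number of refreshes caused by short steps is therefore at most
\[
p^2hUn/\sqrt m=\tO(nm^{5/4}).
\]
Computing $t_i$ at a reset costs $O(N)$, for a total of $\tO(nm)$.

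It remains to evaluate $M^T\xi$ without reading $M$. For a fixed anchor, \eqref{eq.xi} expresses $\xi_i$ as a linear function of the vector $(1,u,v)\in\R^{2N+1}$. Its coefficients can be computed in $O(N)$ operations. Hence $M^T\xi=A(1,u,v)$ for an $N\times(2N+1)$ matrix $A$, whose initial value costs $\tO(nm^{\omega-1})$. A reset changes $A$ by a matrix of rank one, whose two factors we append to a list. Whenever the list has $N$ entries, we add them to $A$ by one matrix product, at cost $O(N^\omega)$, and empty the list. The $\tO(n)$ resets thus cost $\tO(nm^{\omega-1})$ in all. At any time $M^T\xi$ can be computed exactly from $A$ and the list in $O(N^2)$ operations. Over all iterations this costs $\tO(m^4)$.
\end{proof}

\subsection{Dictionary Scheme}

Let $q_1,\dots,q_n$ be the columns of $Q^T$, and let $\hat Q\in\R^{(n+m)\times m}$ be $Q$ with the identity matrix appended below it. The extra rows serve only to start the procedure. We identify $\R^n$ with the first $n$ coordinates of $\R^{n+m}$, and write $z_{[n]}$ for that part of a vector $z$.

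The procedure keeps a point $y\in\R^m$ with slack $s=\one+Qy>0$, a vector $z\in\R_+^{n+m}$, and a \emph{dictionary}. This is a list of pairs $(\pi_j,d_j)$, $j=1,\dots,N$, with $\pi_j>0$ and $d_j\in\R^{n+m}_+$. These data determine
\[
b_j=\hat Q^Td_j,\qquad H=\sum_j\pi_jb_jb_j^T,\qquad \tau_i=\frac{q_i^TH^{-1}q_i}{s_i^2}.
\]
As in the von Neumann scheme, the aim is to make $\|Q^Tz_{[n]}\|$ small. In each round we shrink $z$ and then replenish it with a vector in the kernel of $\hat Q^T$, built from the multipliers found by CCS. A superscript $+$ marks a value at the end of the round.

\begin{algorithm}[H]
\caption{Dictionary Scheme (DS)}
\begin{algorithmic}[1]
\STATE $y=0$, $s=\one$, $z=\sum_{j=1}^me_{n+j}$, and $(\pi_j,d_j)=(1,e_{n+j})$ for $j=1,\dots,m$
\FOR{$12p^2$ rounds}
\STATE $c_j=\frac12\sqrt{\pi_j}\,H^{-1}b_j$, \quad $M_{ij}=q_i^Tc_j/s_i$, \quad $w_i=\tau_i^p+\beta$
\STATE $(u,\xi)=\mathrm{CCS}(M,w)$, \quad $y^+=y+\sum_ju_jc_j$, \quad $s^+=\one+Qy^+$
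\STATE $x_i=\xi_i/s_i$, \quad $\mu_i=x_is_i^+$, \quad $a_i=q_i/s_i^+$, \quad $G=H+\sum_i\mu_ia_ia_i^T$
\STATE $\mu'=\mathrm{SRR}(G,(a_i),\mu,\{a_1,\dots,a_n,b_1,\dots,b_N\})$, \quad $x_i'=\mu_i'/s_i^+$
\STATE $f=H^{-1}Q^Tx$, \quad $g=G^{-1}Q^T(x'-x)$
\STATE $z^+=(1-\frac1{2p})z+x'+\sum_ix_i(1-a_i^Tg)e_i-\sum_j\pi_j\big(b_j^T(2f+g)\big)d_j$
\STATE Multiply every $d_j$ by $1-\frac1p$. Then append $(\mu_i',e_i/s_i^+)$ to the dictionary for each $i$ with $\mu_i'>0$, and set $(y,s,z)=(y^+,s^+,z^+)$.
\ENDFOR
\STATE If $Qy>0$, let $\tilde x=Qy/\|Qy\|_1$. Otherwise let $\tilde x=z_{[n]}/\|z_{[n]}\|_1$.
\STATE Output $x^*\in\Delta_{n-1}$ with at most $m+1$ nonzero entries and $Q^Tx^*=Q^T\tilde x$.
\end{algorithmic}
\end{algorithm}

Line 12 is an exact Carath\'eodory reduction of a convex combination of $n$ points in $\R^m$. Maalouf, Jubran and Feldman \cite{MJF} perform this task deterministically in $O(nm+m^4\log n)$ operations.

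\begin{theorem}\label{thm.main}
For every $\epsilon\in(0,1)$, DS has the following properties.
\begin{enumerate}
\item After $k$ rounds, $z\geq0$ and $\|Q^Tz_{[n]}\|\leq\sqrt m\,(1-\frac1{4p})^k$.
\item The output $x^*\in\Delta_{n-1}$ has at most $m+1$ nonzero entries and satisfies
\[
Px^*>0\qquad\text{or}\qquad\|Px^*\|\leq\frac\epsilon{m+1}\leq\epsilon\|x^*\|_\infty.
\]
In particular, DS with $\epsilon=\frac1{3\sqrt n}$ is a basic procedure.
\item DS is deterministic and takes $\tO(nm^{5/4}+nm^{\omega-1}+m^4)$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We prove by induction that the following hold before and after every round:
\begin{enumerate}
\item[(a)] $s>0$ and $\beta\sum_iq_iq_i^T/s_i^2\preceq2H$, so in particular $H\succ0$;
\item[(b)] $\sum_i\tau_i^p\leq101m$, so in particular $\tau_i\leq3$;
\item[(c)] $\pi_j\geq\nu$ and $b_j^TH^{-1}b_j\leq3$ for all $j$;
\item[(d)] $z\geq\bar z$, where $\bar z=\sum_j\pi_jd_j$.
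\end{enumerate}
We also show that a round appends $O(p^{10}m)$ pairs, so that $N=\tO(m)$ throughout. Initially $H=I=\sum_iq_iq_i^T$, $\tau_i=\|q_i\|^2\leq1$ and $\sum_i\tau_i=m$. Thus (a)--(d) hold. Assume them at the start of a round.

\smallskip
\emph{The two calls are valid.} Since $\sum_jc_jc_j^T=\frac14H^{-1}$, we have $\sum_jM_{ij}^2=\tau_i/4\leq1$. By (a) and $\pi_jb_jb_j^T\preceq H$,
\[
\beta\sum_iM_{ij}^2\leq2c_j^THc_j=\tfrac12\pi_jb_j^TH^{-1}b_j\leq1.
\]
Together with (b), this gives \eqref{eq.input}. With $r=\one+Mu$ we have $s_i^+=r_is_i$ and $\mu_i=\xi_ir_i$. Proposition \ref{prop.ccs} therefore gives $s^+>0$, $\|\mu\|_1=O(p^2m)$ and
\begin{equation}\label{eq.mu}
\mu_i\geq\max\{\beta,\ (\tau_i/r_i^2)^p\}.
\end{equation}
As $G\succeq H$, we have $a_i^TG^{-1}a_i\leq\tau_i/r_i^2\leq27$ and $b_j^TG^{-1}b_j\leq3$. So Theorem \ref{thm.srr} applies, and $\mu'$ has $O(p^{10}m)$ nonzero entries.

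\smallskip
\emph{Properties (a)--(c).} By \eqref{eq.second},
\begin{equation}\label{eq.H}
H^+=(1-\tfrac1p)^2H+\sum_i\mu_i'a_ia_i^T\succeq G-\tfrac2pH-p^{-2}G\succeq(1-\tfrac3p)G.
\end{equation}
With \eqref{eq.mu} this gives $\beta\sum_ia_ia_i^T\preceq G\preceq2H^+$, which is (a). It also gives
\[
(\tau_i^+)^p\leq(1-\tfrac3p)^{-p}(\tau_i/r_i^2)^p\leq25\mu_i,
\]
and hence
\[
\sum_i(\tau_i^+)^{p+1}\leq25\sum_i\mu_i\,a_i^T(H^+)^{-1}a_i\leq25\tr\big((H^+)^{-1}G\big)\leq50m.
\]
Every $\tau\geq0$ satisfies $\tau^p\leq2\tau^{p+1}+2^{-p}$, and $n2^{-p}\leq1$. This proves (b). A new pair has weight at least $\nu$ and vector $a_i$, with $a_i^T(H^+)^{-1}a_i=\tau_i^+\leq3$. For an old pair, $b_j$ is multiplied by $1-\frac1p$ while $H^+\succeq(1-\frac1p)^2H$, so $b_j^TH^{-1}b_j$ does not increase. This proves (c).

\smallskip
\emph{Property (d).} From the definitions, $(M^T\xi)_j=\frac12\sqrt{\pi_j}\,b_j^Tf$. Thus $|b_j^Tf|\leq2p^{-7}/\sqrt\nu\leq p^{-2}$. Since $Q^T(x'-x)=\sum_i(\mu_i'-\mu_i)a_i$, inequality \eqref{eq.first} gives $|a_i^Tg|\leq p^{-2}$ and $|b_j^Tg|\leq p^{-2}$. The last sum in line 8 is therefore bounded entrywise in absolute value by $3p^{-2}\bar z\leq\frac1{4p}\bar z$. It follows that
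\begin{equation}\label{eq.z}
z^+\geq(1-\tfrac1p)\bar z+x'+\tfrac12x=\bar z^++\tfrac12x.
\end{equation}
This proves (d) and completes the induction.

\smallskip
\emph{The residual.} Applying $\hat Q^T$ to line 8 gives
\[
\hat Q^Tz^+-(1-\tfrac1{2p})\hat Q^Tz=Q^Tx'+Q^Tx-(G-H)g-H(2f+g)=0,
\]
by the definitions of $f$ and $g$. So $\hat Q^Tz=(1-\frac1{2p})^k\one$ after $k$ rounds. On the last $m$ coordinates $x$ and $x'$ vanish, and there line 8 gives
\[
z^+\leq(1-\tfrac1{2p})z+\tfrac1{4p}\bar z\leq(1-\tfrac1{4p})z.
\]
Now $Q^Tz_{[n]}$ is $\hat Q^Tz$ minus the vector of the last $m$ coordinates of $z$. Both vectors have entries in $[0,(1-\frac1{4p})^k]$, which proves part 1.

\medskip
2. Line 12 ensures $Px^*=P\tilde x$ and $\|x^*\|_\infty\geq\frac1{m+1}$. If $Qy>0$, then $P\tilde x=\tilde x>0$. Otherwise the final slack has an entry $s_i\leq1$. Applying \eqref{eq.z} and \eqref{eq.mu} to the last round gives $z_i\geq\mu_i/(2s_i)\geq\beta/2$. By part 1 with $k=12p^2$,
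\[
\|P\tilde x\|=\|Q^T\tilde x\|\leq\frac{2\sqrt m}{\beta}e^{-3p}\leq2n\,2^{-4p}\leq\frac\epsilon{2n}\leq\frac\epsilon{m+1},
\]
where we used $2^p\geq n/\epsilon$.

\medskip
3. Since $N=\tO(m)$, forming $H$, $\tau$, $M$ and $G$ and inverting $H$ and $G$ cost $\tO(nm^{\omega-1}+m^3)$ per round. The vector updates cost $\tO(nm)$. Proposition \ref{prop.ccs} and Theorem \ref{thm.srr} bound the costs of the two calls. There are $12p^2$ rounds, and line 12 costs $\tO(nm+m^4)$.
\end{proof}

\section{Extensions}

Because $\epsilon$ enters only through logarithms, a single call to DS can solve \eqref{eq.feas} outright. Suppose $L$ contains a unit vector $\hat x$ with $\hat x>\epsilon\one$. Then every $x\in\Delta_{n-1}$ has $\|Px\|\geq\hat x^Tx>\epsilon$, so DS must return $Px^*>0$. If $L$ is given by an arbitrary basis, a Cholesky factorization of its Gram matrix produces $Q$ in $O(nm^{\omega-1}+m^3)$ operations, and \eqref{eq.main} is unchanged.

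The leading term $nm^{5/4}$ can also be obtained from older bounds on matrix multiplication. Le Gall \cite{LeG} showed that a product with dimensions $m,m,m^3$, in any order, costs $O(m^{4.21})$. Cut each product involving the $n$ constraints into pieces of $m^3$ constraints, and let the list in the proof of Proposition \ref{prop.ccs} grow to length $m^3$. The products then cost $\tO(nm^{1.21}+m^{5.21})$ in all, and each evaluation of $M^T\xi$ costs $\tO(m^4)$. The total is $\tO(nm^{5/4}+m^6)$.

We do not know whether a deterministic basic procedure can reach $nm^{1+o(1)}+m^{O(1)}$. In our analysis the exponent $5/4$ arises when about $m^{3/4}$ columns each move a distance of about $m^{1/4}$, so that long and short steps are equally expensive. We have also not treated the symmetric cones raised in \cite{Gut}. For the semidefinite cone, Song and Zhang \cite{SZ} recently extended the Lee--Sidford barrier. An analogue of our result would need a substitute for resetting the constraints one at a time.

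\begin{thebibliography}{99}\small
\bibitem{ABZ} A.~Amanov, M.~van den Berg and J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
\bibitem{BSS} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{vdB} J.~van den Brand. A deterministic linear program solver in current matrix multiplication time. \emph{SODA}, 2020.
\bibitem{BLL} J.~van den Brand, Y.~T. Lee, Y.~P. Liu, T.~Saranurak, A.~Sidford, Z.~Song and D.~Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. \emph{STOC}, 2021.
\bibitem{BLSS} J.~van den Brand, Y.~T. Lee, A.~Sidford and Z.~Song. Solving tall dense linear programs in nearly linear time. \emph{STOC}, 2020.
\bibitem{Chu} S.~Chubanov. A polynomial projection algorithm for linear feasibility problems. \emph{Math. Program.} 153:687--713, 2015.
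\bibitem{CP} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem{DVZ} D.~Dadush, L.~A. V\'egh and G.~Zambelli. Rescaling algorithms for linear conic feasibility. arXiv:1611.06427, 2016.
\bibitem{GK} M.~D. Grigoriadis and L.~G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Oper. Res. Lett.} 18, 1995.
\bibitem{Gut} D.~H. Gutman. Enhanced basic procedures for the projection and rescaling algorithm. arXiv:1807.05982, 2018.
\bibitem{HR} R.~Hoberg and T.~Rothvoss. An improved deterministic rescaling for linear programming algorithms. \emph{IPCO}, 2017.
\bibitem{JKZ} S.~Jiang, R.~Kyng and G.~Z\"ocklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.
\bibitem{Kar} N.~Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica} 4, 1984.
\bibitem{LWZ} L.~C. Lau, R.~Wang and H.~Zhou. Spectral sparsification by deterministic discrepancy walk. \emph{SOSA}, 2025.
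\bibitem{LeG} F.~Le Gall. Faster algorithms for rectangular matrix multiplication. \emph{FOCS}, 2012.
\bibitem{LS} Y.~T. Lee and A.~Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033, 2019.
\bibitem{MJF} A.~Maalouf, I.~Jubran and D.~Feldman. Fast and accurate least-mean-squares solvers. \emph{NeurIPS}, 2019.
\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem{PS} J.~Pe\~na and N.~Soheili. Solving conic systems via projection and rescaling. \emph{Math. Program.} 166:87--111, 2017.
\bibitem{SZ} Z.~Song and R.~Zhang. A matrix Lee--Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.
\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Vai} P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.} 73, 1996.
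\bibitem{WX} A.~Wigderson and D.~Xiao. Derandomizing the Ahlswede--Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. \emph{Theory Comput.} 4, 2008.
\bibitem{ZR} W.~Zhang and K.~Roos. Using Nemirovski's Mirror-Prox method as basic procedure in Chubanov's method for solving homogeneous feasibility problems. Preprint, Optimization Online.
\end{thebibliography}
\end{document}
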